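# Short Proofs of Linear Convergence Rates under a Range Condition and Restricted Injectivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grasmair (2011) stated two theorems on linear convergence rates for Tikhonov regularisation with positively homogeneous functionals: an abstract one, and one for sparsity promoting functionals that covers joint sparsity, group sparsity and discrete total variation. Both assume a range condition and restricted injectivity. We prove the sparsity theorem under its original hypotheses by a short weak compactness argument, which uses neither the abstract theorem nor a uniform gap for the source element. We prove the abstract theorem by a Hahn–Banach argument, after adding a boundedness and a coercivity condition on which its original proof also relies. Two counterexamples show that it is false if either addition is omitted.

## 1 Introduction

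Consider an ill-posed linear equation

$$Ax=y \tag{1}$$

for which only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are available. Tikhonov regularisation approximates a solution $x^\dagger$ by a minimiser $x_\alpha^\delta$ of

$$\mathcal T_{\alpha,y^\delta}(x):=\|Ax-y^\delta\|^2+\alpha\mathcal R(x). \tag{2}$$

If $\mathcal R$ is the $\ell^1$-norm, a range condition and a restricted injectivity condition make the error $O(\delta)$ for $\alpha\sim\delta$ (see [6, 7]). Grasmair [5] extended this to positively homogeneous functionals, in the form $\mathcal R(x_\alpha^\delta-x^\dagger)=O(\delta)$. His Theorem 2.6 is an abstract criterion. His Theorem 4.4, on which the applications rest, treats $\mathcal R(x)=\sum_\lambda\phi_\lambda((Lx)_\lambda)$ with finite dimensional blocks and a closed operator $L$ with closed range. All references to [5] concern the manuscript of May 4, 2011.

The abstract proof in [5] splits the error along a cone and computes the distance to that cone by Fenchel duality. The passage to the sparsity theorem then needs a uniform gap for the unsaturated components of the source element, the transport of normal cones through $L^*$, and a density argument in $\partial\mathcal R(0)$. The shortest related proof that we know is that of Fadili et al. [2], for decomposable norms in finite dimensions. Like the $\ell^1$ proofs, it bounds one part of the error by the gap and the other by a lower bound for $A$ on a subspace. We know of no later proof in the generality of [5].

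The two proofs below do not split the error along a cone or subspace of injectivity, and they are independent of each other.

In Section 2 we prove the abstract theorem, with two added conditions, by correcting one subgradient at a time. For the $\ell^1$-norm, a related approximation of sign vectors by elements of $\operatorname{Ran}A^*$ is used in [3, 4].

In Section 3 we prove the sparsity theorem with nothing added, by normalising the error and passing to a weak limit. Normalisation is a classical device, and Nghia, Pham and Vo [10, Thm. 3.3] use it for stable recovery in finite dimensions (see also [11]). There the limit is automatically non-zero. Here a weak limit could vanish, and the main point is that the range condition itself excludes this.

Section 4 explains why the abstract theorem has to be amended. It also shows that the original statement is correct when the functional is symmetric and the cone is finite dimensional.

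## 2 Linear Convergence Rates

All spaces are real. We write $\alpha\sim\delta$ if $\alpha/\delta$ stays between two positive constants.

**Assumption 2.1.**

1. $A\colon X\to Y$ is a bounded linear operator between Banach spaces, and $Ax^\dagger=y$.
2. $\mathcal R\colon X\to[0,+\infty]$ is convex and positively homogeneous, with $\mathcal R(0)=0$. ■

The *range condition* asks for $w\in Y^*$ with $\xi:=A^*w\in\partial\mathcal R(x^\dagger)$. Put

$$q(x):=\mathcal R(x)-\langle w,Ax\rangle. \tag{3}$$

Testing the subgradient inequality at $0$ and $2x^\dagger$ shows that the range condition is equivalent to $q\ge0$ and $q(x^\dagger)=0$. Thus $q$ is the Bregman distance to $x^\dagger$. Both of our proofs aim at the variational inequality

$$\mathcal R(x-x^\dagger)\le C\bigl(q(x)+\|A(x-x^\dagger)\|\bigr)\qquad\text{for all }x\in X. \tag{4}$$

The step from (4) to the rate is standard (see [1, 8]), and we include it for completeness.

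**Lemma 2.2.** *Let Assumption 2.1 and the range condition hold, and let $\beta:=1+\|w\|$. Then*

$$q(x_\alpha^\delta)+\|A(x_\alpha^\delta-x^\dagger)\|\le\frac{(\delta+\alpha\beta/2)^2}{\alpha}. \tag{5}$$

*Hence (4) implies $\mathcal R(x_\alpha^\delta-x^\dagger)=O(\delta)$ for $\alpha\sim\delta$.*

*Proof.* Let $\rho:=\|Ax_\alpha^\delta-y^\delta\|$, so that $\|A(x_\alpha^\delta-x^\dagger)\|\le\rho+\delta$. Comparison with $x^\dagger$ in (2) gives $\alpha(\mathcal R(x_\alpha^\delta)-\mathcal R(x^\dagger))\le\delta^2-\rho^2$. Therefore $\alpha$ times the left hand side of (5) is at most

$$\delta^2-\rho^2+\alpha\beta(\rho+\delta)=(\delta+\alpha\beta/2)^2-(\rho-\alpha\beta/2)^2.\qquad\square$$

For the abstract theorem we use two textbook forms of the Hahn–Banach theorem.

- If $\mathcal R$ is lower semi-continuous, then $\mathcal R(x)=\sup\{\langle\eta,x\rangle:\eta\in\partial\mathcal R(0)\}$, where $\partial\mathcal R(0)=\{\eta\in X^*:\eta\le\mathcal R\}$.
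- A sublinear function $p\colon X\to\mathbb R$ that is non-negative on a non-empty convex set $S$ has a linear minorant that is non-negative on $S$ (Mazur and Orlicz [9]). Indeed, any linear minorant of the finite sublinear function $x\mapsto\inf\{p(x+ts):t\ge0,\ s\in S\}$ will do.

As in [5], we write

$$K_\xi:=\{x:\xi\in\partial\mathcal R(x)\}=\{x:q(x)=0\},\qquad \mathcal N(K):=\{\zeta\in X^*:\zeta\le0\text{ on }K\}.$$

Let $X_0:=\{x:\mathcal R(x)=\mathcal R(-x)=0\}$. By sub-additivity, $X_0$ is a subspace and $\mathcal R$ is invariant under translation by $X_0$. On $X_0$ the function $q$ is linear and non-negative, so $X_0\subset K_\xi$.

**Theorem 2.3.** *Let Assumption 2.1 and the range condition hold, and let $\mathcal R$ be lower semi-continuous. Let $K\supset K_\xi$ be a convex cone such that, for some $C_0,c>0$,*

$$\|A(k-x^\dagger)\|\ge C_0\|k-x^\dagger\|\qquad\text{for all }k\in K, \tag{6}$$

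$$\xi+c\bigl(\partial\mathcal R(0)\cap\mathcal N(K)\bigr)\subset\partial\mathcal R(0). \tag{7}$$

*Suppose also that, for some $C_1,C_2>0$,*

$$\mathcal R(k-x^\dagger)\le C_1\|k-x^\dagger\|\qquad\text{for all }k\in K, \tag{8}$$

$$\operatorname{dist}(x,X_0)\le C_2\mathcal R(x)\qquad\text{for all }x\in X. \tag{9}$$

*Then (4) holds, and $\mathcal R(x_\alpha^\delta-x^\dagger)=O(\delta)$ for $\alpha\sim\delta$.*

*Proof.* Define the seminorm $m(x):=(C_1/C_0)\inf_{n\in X_0}\|A(x+n)\|$, and let $M:=(C_1/C_0)\max\{1,C_2\|A\|\}$. Then

$$\mathcal R\le m\ \text{ on }K-x^\dagger,\qquad m(x)\le M\min\{\|Ax\|,\mathcal R(x)\}\ \text{ on }X. \tag{10}$$

The first inequality follows from (8) and (6), because $K$ and $\mathcal R$ are invariant under $X_0$. The second follows from the choice $n=0$ and from (9).

Fix $\eta\in\partial\mathcal R(0)$. The sublinear function $m-\eta$ is non-negative on $K-x^\dagger$, so it has a linear minorant $-\zeta$ with the same property. That is,

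$$|\eta-\zeta|\le m\ \text{ on }X,\qquad \zeta\le0\ \text{ on }K-x^\dagger.$$

The first relation shows that $\zeta$ is continuous and $\zeta\le(1+M)\mathcal R$. Since $K$ contains $0$ and $2x^\dagger$, the second gives $\langle\zeta,x^\dagger\rangle=0$ and then $\zeta\in\mathcal N(K)$. Thus (7) applies to $\zeta/(1+M)$ and yields $c\zeta\le(1+M)q$. Consequently

$$\langle\eta,x-x^\dagger\rangle\le m(x-x^\dagger)+\langle\zeta,x\rangle\le M\|A(x-x^\dagger)\|+\frac{1+M}{c}\,q(x).$$

Taking the supremum over $\eta$ gives (4), and Lemma 2.2 gives the rate. □

**Remark 2.4.** Conditions (6) and (7) are those of [5, Thm. 2.6]. In place of (8) and (9), that theorem assumes the following.

> (H) The cone $K$ is closed and locally compact, $K\subset x^\dagger+\operatorname{Dom}\mathcal R$, and all lower level sets of the functionals $\mathcal T_{\alpha,\tilde y}$ are weakly pre-compact.

Its proof, however, uses both of our conditions. It infers an equivalent form of (8) from (H) and (6). It also invokes the estimate $\|x\|\le C\mathcal R(x)$, which is stronger than (9). Section 4 shows that neither step follows from the stated hypotheses. Theorem 2.3 covers every case in which these two steps are valid. It also allows $\mathcal R$ to have a kernel, and it needs no compactness. ■

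## 3 Rates for Sparsity Regularisation

Let $(V_\lambda)_{\lambda\in\Lambda}$ be countably many finite dimensional normed spaces, and let $Z$ be their $\ell^2$-sum. The space $Z$ is reflexive, and $Z^*$ is the $\ell^2$-sum of the duals $(V_\lambda^*,|\cdot|_*)$. For a linear mapping $L\colon D\subset X\to Z$ we consider

$$\mathcal R(x):=\sum_{\lambda\in\Lambda}\phi_\lambda\bigl((Lx)_\lambda\bigr)\ \text{ for }x\in D,\qquad \mathcal R(x):=+\infty\ \text{ otherwise.}$$

The following is [5, Assumption 4.1] without the uniform convexity of $Y$.

**Assumption 3.1.**

1. $X$ is a reflexive Banach space, $Y$ is a Banach space, and $A\colon X\to Y$ is bounded and linear.
2. The graph and the range of $L$ are closed, $\dim\operatorname{Ker}L<\infty$, and $\operatorname{Ker}A\cap\operatorname{Ker}L=\{0\}$.
3. Each $\phi_\lambda\colon V_\lambda\to[0,+\infty]$ is convex, positively homogeneous and lower semi-continuous, with $\phi_\lambda(0)=0$. Its domain is symmetric, hence a subspace.
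4. For some $d>0$, we have $\phi_\lambda\ge d|\cdot|$ for all $\lambda$. ■

Let $x^\dagger\in D$ solve (1). A *source element* is an $\omega\in Z^*$ such that, for some $w\in Y^*$,

$$\omega_\lambda\in\partial\phi_\lambda\bigl((Lx^\dagger)_\lambda\bigr)\ \text{ for all }\lambda,\qquad \langle\omega,Lx\rangle=\langle w,Ax\rangle\ \text{ for all }x\in D. \tag{11}$$

The second condition is written $\operatorname{Ran}A^*\cap L^*\omega\ne\emptyset$ in [5]. The unsaturated indices and the associated subspace are

$$\Lambda_\omega:=\{\lambda:(1+\varepsilon)\omega_\lambda\in\partial\phi_\lambda(0)\text{ for some }\varepsilon>0\},$$

$$Z_\omega:=\{z\in Z:z_\lambda=0\text{ for all }\lambda\in\Lambda_\omega\}.$$

The next result is [5, Thm. 4.4].

**Theorem 3.2.** *Let Assumption 3.1 hold, let $\omega$ be a source element, and let $A$ be injective on $L^{-1}Z_\omega$. Then (4) holds, and $\mathcal R(x_\alpha^\delta-x^\dagger)=O(\delta)$ for $\alpha\sim\delta$.*

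*Proof.* Put $\psi_\lambda:=\phi_\lambda-\omega_\lambda$. By (11), we have $\psi_\lambda\ge0$, $\psi_\lambda((Lx^\dagger)_\lambda)=0$, and

$$q(x)=\mathcal R(x)-\langle w,Ax\rangle=\sum_\lambda\psi_\lambda\bigl((Lx)_\lambda\bigr)\qquad\text{for }x\in D. \tag{12}$$

In particular, the range condition holds. The support $J$ of $Lx^\dagger$ is finite, because $|\omega_\lambda|_*\ge d$ on $J$. For $\lambda\in\Lambda_\omega$, the function $\psi_\lambda$ dominates a positive multiple of $\phi_\lambda$. It therefore vanishes only at $0$, and so $\lambda\notin J$.

By the open mapping theorem, applied to the projection of the graph of $L$ onto $\operatorname{Ran}L$, every $x\in D$ is a sum $v+k$ with $\|v\|\le C'\|Lx\|$ and $k\in\operatorname{Ker}L$. Moreover $A$ is bounded below on $\operatorname{Ker}L$, and $d\|Lx\|\le\mathcal R(x)$. Hence

$$\|x\|+\|Lx\|\le C''\bigl(\mathcal R(x)+\|Ax\|\bigr)\qquad\text{for }x\in D. \tag{13}$$

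Suppose that (4) fails with $C=n$ at a point $x_n$, for every $n\in\mathbb N$. Then $q(x_n)<\infty$, so $0<\mathcal R(x_n-x^\dagger)\le\mathcal R(x_n)+\mathcal R(-x^\dagger)<\infty$. By (12), the elements $u_n:=(x_n-x^\dagger)/\mathcal R(x_n-x^\dagger)$ satisfy

$$\mathcal R(u_n)=1,\qquad Au_n\to0,\qquad \sum_{\lambda\notin J}\psi_\lambda\bigl((Lu_n)_\lambda\bigr)\to0. \tag{14}$$

The graph of $L$ is a reflexive Banach space. By (13) we may pass to a subsequence with $(u_n,Lu_n)\rightharpoonup(u,Lu)$. Then $Au=0$, and $(Lu_n)_\lambda\to(Lu)_\lambda$ for each $\lambda$. For $\lambda\in\Lambda_\omega$, lower semi-continuity and (14) give $\psi_\lambda((Lu)_\lambda)=0$, that is, $(Lu)_\lambda=0$. Thus $u\in L^{-1}Z_\omega$, and injectivity gives $u=0$.

Each $\psi_\lambda$ is continuous on its domain, being a finite convex function on a finite dimensional space. Hence $\psi_\lambda((Lu_n)_\lambda)\to0$ also for the finitely many $\lambda\in J$. Now (12) and (14) give the contradiction

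$$1=\mathcal R(u_n)=\langle w,Au_n\rangle+\sum_\lambda\psi_\lambda\bigl((Lu_n)_\lambda\bigr)\to0.$$

This proves (4), and Lemma 2.2 gives the rate. □

**Remark 3.3.** Under the same hypotheses, (5) and (13) also give $\|x_\alpha^\delta-x^\dagger\|=O(\delta)$. The proof treats the indices in $\Lambda_\omega$ one at a time. It needs neither a common $\varepsilon$ for them nor the finite dimension of $Z_\omega$. Unlike the gap argument of [2], it does not produce an explicit constant. ■

## 4 The Hypotheses of the Abstract Theorem

Nothing in this section is needed for the proofs above. The two examples satisfy all hypotheses of [5, Thm. 2.6], namely Assumption 2.1, lower semi-continuity, the range condition, (6), (7) and (H). In both, the linear rate fails.

**Example 4.1** (condition (8) cannot be omitted). Let $X=Y=\ell^2$ with unit vectors $e_1,e_2,\dots$, and let

$$A=\mathrm{Id},\qquad \mathcal R(x)=\sup_{i\ge1}i|x_i|,\qquad x^\dagger=\xi=e_1.$$

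This functional is symmetric and lower semi-continuous, and $\|x\|\le2\mathcal R(x)$ gives (9). Take

$$K=K_\xi=\{x:i|x_i|\le x_1\text{ for all }i\}.$$

This cone is closed, and each of its bounded subsets lies in a multiple of the Hilbert cube. Thus (H) and (6) hold.

We have $\partial\mathcal R(0)=\{\eta:\sum_i|\eta_i|/i\le1\}$, and every $\eta\in\mathcal N(K)$ satisfies $\sum_{i\ge2}|\eta_i|/i\le-\eta_1$. For $\eta$ in both sets, it follows that $|1+\eta_1|+\sum_{i\ge2}|\eta_i|/i\le1$. This is (7) with $c=1$.

For $n\ge2$ put $x:=e_1+e_n/n$, $\alpha=\delta:=2/n$ and $y^\delta:=x+\alpha\xi/2$. Then $\|y^\delta-y\|=\sqrt2/n\le\delta$. Since $\xi\in\partial\mathcal R(x)$ and $2(x-y^\delta)+\alpha\xi=0$, the point $x$ minimises (2). But $\mathcal R(x-x^\dagger)=1$ for every $n$. ■

**Example 4.2** (condition (9) cannot be omitted). We add a linear term to a variant of [10, Example 3.4]. Regard $X=Y=\mathbb C^2$ as a real Hilbert space. Let $A$ be the orthogonal projection whose kernel is the real line through $v:=(-1+\mathrm i,1)$, and let

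$$\mathcal R(x)=|x_1|+|x_2|+\operatorname{Re}(x_1+x_2),\qquad x^\dagger=(1,0),\qquad \xi=(2,2).$$

Since $\xi\perp v$, we have $\xi=A^*\xi$ and $q(x)=|x_1|+|x_2|-\operatorname{Re}(x_1+x_2)$. So the range condition holds, and we take $K=K_\xi=[0,\infty)^2$.

The operator $A$ is injective on $\mathbb R^2$, which gives (6). Continuity of $\mathcal R$ and the bound $\|x\|\le\mathcal R(x)+\sqrt2\|Ax\|$ give (8) and (H). Condition (7) holds because the sets

$$\partial\mathcal R(0)=\{\eta:|\eta_j-1|\le1,\ j=1,2\},\qquad \mathcal N(K)=\{\eta:\operatorname{Re}\eta_j\le0,\ j=1,2\}$$

meet only in $0$.

For $0<t<1/2$ let $\theta:=\arg(1-t+\mathrm it)$, and define $\tau\in(0,\pi/2)$ by $\cos\tau=\cos\theta-\sin\theta$. Then $\tau\to0$ as $t\to0$. Put

$$x:=(1-t+\mathrm it,\ te^{\mathrm i\tau}),\qquad g:=\nabla\mathcal R(x)=(1+e^{\mathrm i\theta},\ 1+e^{\mathrm i\tau}).$$

The choice of $\tau$ makes $g\perp v$. Hence $x$ minimises (2) for $\alpha:=t\tau$ and $y^\delta:=Ax+\alpha g/2$. From $x-x^\dagger=tv+(0,t(e^{\mathrm i\tau}-1))$ we get $\|y^\delta-y\|\le3t\tau=:\delta$. Thus $\alpha=\delta/3$, whereas

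$$\frac{\mathcal R(x-x^\dagger)}{\delta}\ge\frac{\sqrt2-1}{3\tau}\to\infty.\qquad\blacksquare$$

The first example has an infinite dimensional cone, and the second has an asymmetric functional. If both features are excluded, the original statement holds.

**Proposition 4.3.** *Suppose that $\mathcal R(-x)=\mathcal R(x)$ for all $x$ and that $E:=\operatorname{span}K$ is finite dimensional. Then Theorem 2.3 holds with (H) in place of (8) and (9).*

*Proof.* The proof of Theorem 2.3 needs only some seminorm $m$ satisfying (10). The seminorm

$$m_0(x):=\inf_{r\in X}\bigl(\|A(x+r)\|+\mathcal R(r)\bigr)$$

is at most $\min\{\|Ax\|,\mathcal R(x)\}$. Let $T\subset E$ be the closed cone generated by $K-x^\dagger$. Then $T+X_0=T$, and (6) gives $\|At\|\ge C_0\|t\|$ on $T$.

Suppose that $t\in T$ and $m_0(t)=0$. A minimising sequence for $m_0(t)$ lies in a level set of $\mathcal T_{1,-At}$, so it has a weak cluster point $r$. By weak lower semi-continuity, $r\in X_0$ and $A(t+r)=0$. As $t+r\in T$, we get $t=-r\in X_0$.

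By (H) and symmetry, $\mathcal R$ is finite on $E$. So $\mathcal R$ and $m_0$ induce seminorms on the finite dimensional space $E/X_0$, and $m_0$ is positive on the non-zero elements of the closed cone $T/X_0$. Compactness of the unit sphere gives $\mathcal R\le Mm_0$ on $T$ for some $M>0$. Then $m:=Mm_0$ satisfies (10). □

## 5 Conclusion

The sparsity theorem of [5] follows, under its original hypotheses, from the identity (12), the coercivity estimate (13) and one weak limit. The abstract theorem is false as stated. It becomes true with the conditions (8) and (9), or for symmetric functionals and finite dimensional cones. In both cases it follows by correcting each subgradient with the Hahn–Banach theorem.

## References

[1] M. Burger and S. Osher. Convergence rates of convex variational regularization. *Inverse Probl.*, 20(5):1411–1421, 2004.

[2] J. M. Fadili, G. Peyré, S. Vaiter, C.-A. Deledalle, and J. Salmon. Stable recovery with analysis decomposable priors. arXiv:1304.4407, 2013.

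[3] J. Flemming and D. Gerth. Injectivity and weak\*-to-weak continuity suffice for convergence rates in $\ell^1$-regularization. arXiv:1701.03460, 2017.

[4] J. Flemming, B. Hofmann, and I. Veselić. A unified approach to convergence rates for $\ell^1$-regularization and lacking sparsity. *J. Inverse Ill-Posed Probl.*, 24:139–148, 2016.

[5] M. Grasmair. Linear convergence rates for Tikhonov regularisation with positively homogeneous functionals. Manuscript, University of Vienna, May 4, 2011. Journal version (not compared here): *Inverse Probl.*, 27:075014, 2011.

[6] M. Grasmair, M. Haltmeier, and O. Scherzer. Sparse regularization with $l^q$ penalty term. *Inverse Probl.*, 24(5):055020, 2008.

[7] M. Grasmair, M. Haltmeier, and O. Scherzer. Necessary and sufficient conditions for linear convergence of $\ell^1$-regularization. *Comm. Pure Appl. Math.*, 64(2):161–182, 2011.

[8] B. Hofmann, B. Kaltenbacher, C. Pöschl, and O. Scherzer. A convergence rates result for Tikhonov regularization in Banach spaces with non-smooth operators. *Inverse Probl.*, 23(3):987–1010, 2007.

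[9] S. Mazur and W. Orlicz. Sur les espaces métriques linéaires II. *Studia Math.*, 13:137–179, 1953.

[10] T. T. A. Nghia, H. N. Pham, and N. V. Vo. Stable recovery of regularized linear inverse problems. arXiv:2412.11313, 2024.

[11] T. T. A. Nghia, H. N. Pham, N. V. Vo, and K. V. H. Vu. Isolated calmness of regularized linear inverse problems. arXiv:2609.06238, 2026.
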